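# Optimal External and Swap Regret Are Compatible in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner can be compared with the best fixed arm (external regret), the best replacement of one arm by another (internal regret), or the best replacement of all arms at once (swap regret). With full information, a single algorithm is near-optimal for all three. We determine, up to logarithmic factors, what remains possible under bandit feedback with $A$ arms and $T\ge A^2$ rounds. One efficient algorithm attains external regret $\widetilde O(\sqrt{AT})$ and swap regret $\widetilde O(A\sqrt T)$, with high probability against an *adaptive* adversary. Internal regret, however, must be traded against external regret, even when the adversary is *oblivious*. Given an external regret budget $B\in[\sqrt{AT},A\sqrt T]$, the best possible regret against replacing $d$ arms is $\widetilde\Theta(\min\{dAT/B,\sqrt{dAT}\})$. Our algorithm attains this for every $d$ at once.

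We build on an idea of Qian and Wei (2026): within Blackwell approachability, negative regret against fixed arms can pay for the exploration that a stronger benchmark requires. Our learner creates this negative regret itself, by placing tolls on arms.

## 1 Introduction

An adversarial bandit learner pulls one of $A$ arms in each of $T$ rounds and sees only the loss of that arm. Its regret measures how much it would have saved by modifying its choices in hindsight.

Which modifications matter depends on the application. *External regret* considers replacing every choice by one fixed arm. It governs convergence to coarse correlated equilibria in games, and EXP3 attains the optimal rate $\widetilde O(\sqrt{AT})$ (Auer et al., 2002). *Internal regret* considers replacing one arm by another whenever it was pulled, and *swap regret* allows a separate replacement for every arm. These two govern convergence to correlated equilibria. Swap regret $\widetilde O(A\sqrt T)$ is achievable with bandit feedback (Stoltz, 2005; Ito, 2020).

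With full information there is no need to choose. Lu et al. (2025) and Hait et al. (2025) give algorithms that are near-optimal for all three notions together. Their regret is $\widetilde O(\sqrt{(d+1)T})$ against any modification that differs in $d$ places from the identity or from a constant map.

Bandit feedback creates a conflict. A swap regret algorithm looks for a replacement for each arm it uses. If it uses many arms in turn, it repeats its exploration many times, and every exploratory pull also counts toward external regret. This raises our main question: *can one bandit algorithm have external regret $\widetilde O(\sqrt{AT})$ and swap regret $\widetilde O(A\sqrt T)$, and can it also be optimal for internal regret?*

We know of no earlier answer. The bandit swap regret guarantees we are aware of bound external regret only by the swap regret, which loses a factor $\sqrt A$. Related results suggest that some loss could be necessary. Nested benchmarks generally cannot be matched at their individual rates in bandits (Marinov and Zimmert, 2021). For static and dynamic regret with deterministic losses, Qian and Wei (2026) obtain both optimal rates against an oblivious adversary and show that an adaptive adversary prevents it.

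We answer both parts of the question. External and swap regret are compatible, even against an adaptive adversary. External and internal regret are incompatible, even against an oblivious one. The table gives the whole trade-off, up to logarithmic factors. Each row is attained by one algorithm (Theorem 8). Given the external regret of a row, none of its other entries can be improved (Corollary 2).

| External | Internal | Replacing $d$ arms | Swap |
|---|---|---|---|
| $\sqrt{AT}$ | $\sqrt{AT}$ | $\sqrt{dAT}$ | $A\sqrt T$ |
| $B$ | $AT/B$ | $\min\{dAT/B,\sqrt{dAT}\}$ | $A\sqrt T$ |
| $A\sqrt T$ | $\sqrt T$ | $d\sqrt T$ | $A\sqrt T$ |

The algorithm of the first row also has regret $\widetilde O(\sqrt{(d+1)AT})$ against maps that differ from a constant in $d$ places. Thus the full-information guarantee above extends to bandits at the cost of a factor $\sqrt A$, and this cost is necessary.

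Our method follows the principle of Qian and Wei (2026). They control two regrets jointly through Blackwell approachability, and they offset the exploration needed for the stronger benchmark with negative regret against fixed arms. Their negative regret comes from exploiting a detected change in the losses. Ours comes from an identity that holds for every loss sequence, so adaptivity does no harm. Appendix A discusses further related work and the origins of our tools.

## 2 Preliminaries

**Notation.** We write $[A]=\{1,\dots,A\}$ and use $\mathbb I\{\cdot\}$ for indicators. The symbols $O$ and $\Omega$ hide universal constants. A tilde also hides logarithmic factors.

**Problem setup.** We assume $A\ge2$ and $T\ge A^2$ throughout. For smaller $T$, the bound $A\sqrt T$ is vacuous. In round $t$ the adversary picks $c_t\in[0,1]^A$. The learner then draws $a_t\sim p_t$ and observes $c_t(a_t)$. An adaptive adversary may base $c_t$ on earlier rounds, while an oblivious one fixes all losses in advance. We write $\mathbb E_t$ for expectation given the earlier rounds and $c_t$.

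For arms $i,j$ and a map $\phi:[A]\to[A]$, define
$$
\mathrm{Reg}(i,j)=\sum_{t=1}^T\mathbb I\{a_t=i\}\big(c_t(i)-c_t(j)\big),\qquad \mathrm{Reg}(\phi)=\sum_{i=1}^A\mathrm{Reg}(i,\phi(i)).
$$
Let $\mathrm{IReg}_d$ be the maximum of $\mathrm{Reg}(\phi)$ over maps that differ from the identity in at most $d$ places. Let $\mathrm{EReg}_d$ be the maximum over maps that differ from some constant map in at most $d$ places. External, internal and swap regret are then $\mathrm{EReg}:=\mathrm{EReg}_0$, $\mathrm{IReg}_1$ and $\mathrm{IReg}_A$.

Since $\mathrm{IReg}_d$ is the sum of the $d$ largest of the nonnegative numbers $\max_j\mathrm{Reg}(i,j)$,
$$
\mathrm{IReg}_d\ge \frac dm\,\mathrm{IReg}_m\qquad\text{for } d\le m. \tag{1}
$$
The rate that describes the trade-off is
$$
r_B(d)=\min\Big\{\frac{dAT}{B},\ \sqrt{dAT}\Big\}.
$$

**Paper organization.** Section 3 gives the lower bound. Section 4 explains informally why it leaves room for external and swap regret to coexist. Section 5 proves this for pseudo-regret with a simple algorithm. Section 6 presents the general algorithm and the main theorem.

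## 3 A Lower Bound for Oblivious Adversaries

**Theorem 1.** *Let $A\ge64$ and $m=2^L\le A/2$ for an integer $L\ge1$. There is a distribution over loss sequences under which every algorithm satisfies*
$$
\mathbb E[\mathrm{EReg}]+9L^2\min\big\{\mathbb E[\mathrm{IReg}_m],\ \mathbb E[\mathrm{EReg}_m]\big\}\ \ge\ \frac{\sqrt{mAT}}{512}.
$$

*Proof sketch.* Appendix B contains the full proof. We arrange $m$ arms as the leaves of a binary tree and call the other arms decoys. The adversary traverses the tree, spending about $T/m$ rounds on each leaf and occasionally skipping a subtree. During a leaf's phase, one hidden decoy beats that leaf by $\Delta\approx\sqrt{mA/T}$, and the other decoys are worse than it by $\Delta$. The phase is too short to find the hidden decoy.

Pulling decoys or past leaves therefore causes external regret against the last visited leaf. Pulling the current leaf causes regret against replacing it by its hidden decoy. Pulling a future leaf causes regret that becomes permanent if that leaf is skipped. The last two kinds of regret are witnessed by maps that move only leaves. ∎

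**Corollary 2.** *Let $A\ge64$ and $d\in[A]$. In the worst case over oblivious adversaries, every algorithm satisfies the following.*

1. $\mathbb E[\mathrm{IReg}_d]=\Omega(d\sqrt T/\log^2A)$.
2. $\mathbb E[\mathrm{EReg}_d]=\Omega(\sqrt{dAT}/\log^2A)$ *if $d\ge2$.*
3. *If $\mathbb E[\mathrm{EReg}]\le B$ on every loss sequence, where $B\ge\sqrt{AT}$, then $\mathbb E[\mathrm{IReg}_d]=\Omega(r_B(d)/\log^2A)$.*

Parts 1 and 2, together with the $\Omega(\sqrt{AT})$ external regret bound of Auer et al. (2002), identify the optimal rate for each notion on its own. Part 3 is the trade-off. For example, internal regret $\widetilde O(\sqrt T)$ forces external regret $\widetilde\Omega(A\sqrt T)$. Conversely, external regret $\widetilde O(\sqrt{AT})$ forces internal regret $\widetilde\Omega(\sqrt{AT})$.

## 4 Opportunities with Swap Regret

For $d=A$, the rate $r_B(d)$ equals $A\sqrt T$ for every budget $B\le A\sqrt T$. The lower bound therefore allows optimal external regret at no cost in swap regret. This section gives the intuition for achieving it.

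Suppose the learner relies on arm $i$ for $T_i$ rounds. Searching for a replacement for $i$ during those rounds costs about $\sqrt{AT_i}$. One such search fits within the budget $\sqrt{AT}$, but all of them together can cost $A\sqrt T$.

We charge each search to the arm that caused it. The learner chooses *tolls* $b_t(i)\ge0$ and learns as if the losses were $c_t+b_t$. For every arm $j$,
$$
\sum_t\big(\langle p_t,c_t\rangle-c_t(j)\big)=\sum_t\big(\langle p_t,c_t+b_t\rangle-c_t(j)-b_t(j)\big)-\Gamma+\sum_tb_t(j),
\qquad \Gamma:=\sum_t\langle p_t,b_t\rangle .
$$
The negative term $-\Gamma$ collects tolls from every arm that the learner uses. The positive term contains only the tolls of arm $j$. If the tolls match the search costs, then $-\Gamma$ cancels all the searches, and a fixed comparator adds back only one.

Tolls also delay a move from arm $i$ to a better arm $j$. This can add $\sum_tp_t(i)b_t(j)$ to $\mathrm{Reg}(i,j)$. For one pair, the addition can reach $\sqrt{AT}$, in line with Corollary 2. Summed over the pairs $(i,\phi(i))$ of any map, it turns out to be only $\widetilde O(A\sqrt T)$, which swap regret can absorb.

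## 5 Warm-Up: Two Pseudo-Regret Bounds at Once

We first add tolls to the reduction of Blum and Mansour (2007). Section 6 does not rely on this section.

We use the standard guarantee for exponential weights. Take a prior $\pi$, nonnegative losses $\ell_t$, nonincreasing rates $\eta_t$, and $q_t\propto\pi\exp(-\eta_t\sum_{\tau<t}\ell_\tau)$. The regret against any expert $e$ is at most
$$
\frac{\log(1/\pi(e))}{\eta_T}+\frac12\sum_t\eta_t\langle q_t,\ell_t^2\rangle. \tag{2}
$$

**The learners.** Each arm $i$ runs exponential weights $q_t(\cdot\mid i)$ over $[A]$. Its prior puts mass $1-1/A$ on $i$ and spreads the rest evenly. One further instance $x_t$ runs over $\{0\}\cup[A]$ with a uniform prior and rate $1/\sqrt{AT}$. Its expert $0$ stands for making no modification. We sample from the distribution that solves
$$
2p_t(j)=\sum_ip_t(i)q_t(j\mid i)+x_t(j)+x_t(0)p_t(j)\qquad\text{for all }j\in[A]. \tag{3}
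$$
This is the stationary distribution of a Markov chain with positive transition probabilities.

**The tolls.** Define the load, rate and toll of arm $i$ by
$$
\kappa_t(i)=\sum_j\frac{p_t(i)q_t(j\mid i)}{p_t(j)},\qquad \eta_t(i)=\frac14\Big(T+\sum_{\tau<t}\kappa_\tau(i)\Big)^{-1/2},\qquad b_t(i)=2\eta_t(i)\kappa_t(i).
$$
Let $\tilde c_t(j)=\mathbb I\{a_t=j\}c_t(j)/p_t(j)+b_t(j)$. The learner of arm $i$ receives the loss vector $p_t(i)\tilde c_t$. In the instance $x_t$, expert $j$ receives $\tilde c_t(j)$ and expert $0$ receives $\langle p_t,\tilde c_t\rangle$.

**Proposition 3.** *This algorithm has $\mathbb E[\mathrm{Reg}(\phi)]=O(\sqrt{AT}\log A)$ for every constant map $\phi$, and $\mathbb E[\mathrm{Reg}(\phi)]=O(A\sqrt T\log A)$ for every map $\phi$.*

*Proof.* By (3), $\sum_i\kappa_t(i)\le2A\le T$. Hence $b_t(j)\le1$, and comparison with integrals gives $\sum_tb_t(j)=O(\sqrt{AT})$ and $\sum_tb_t(j)^2=O(A\log A)$.

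We have $\mathbb E_t[\tilde c_t(j)^2]\le4/p_t(j)$. So the round-$t$ second-order term in (2) for arm $i$ has conditional mean at most $p_t(i)b_t(i)$. Since $x_t(j)\le2p_t(j)$ and $\langle p_t,\tilde c_t\rangle\le2$, the instance $x_t$ has expected regret $O(\sqrt{AT}\log A)$.

By (3), the losses of all the learners in round $t$ sum to $2\langle p_t,\tilde c_t\rangle$. For $\phi\equiv j$, compare $x_t$ with expert $j$ and each arm $i$ with expert $i$. For general $\phi$, compare $x_t$ with expert $0$ and each arm $i$ with $\phi(i)$. In both cases the regrets sum to $\sum_{t,i}p_t(i)(\tilde c_t(i)-\tilde c_t(\phi(i)))$. Taking expectations,
$$
\mathbb E[\mathrm{Reg}(\phi)]+\mathbb E[\Gamma]\le\mathbb E\Big[\sum_{t,i}p_t(i)b_t(\phi(i))+\Pi\Big]+\mathbb E[\Gamma]+O(\sqrt{AT}\log A),
$$
where $\Pi$ is the sum of the arms' prior terms in (2). The two copies of $\mathbb E[\Gamma]$ cancel.

For constant $\phi$, the toll term is $O(\sqrt{AT})$, and $\Pi\le\frac2A\sum_i1/\eta_T(i)=O(\sqrt{AT})$. For general $\phi$, Cauchy–Schwarz bounds the toll term by $O(\sqrt{A\log A})\sum_i(\sum_tp_t(i)^2)^{1/2}=O(A\sqrt{T\log A})$. It also gives $\Pi\le2\log A\sum_i1/\eta_T(i)=O(A\sqrt T\log A)$. ∎

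## 6 General Algorithm

We now obtain the whole trade-off, for realized regret and with high probability. Fix a budget $B\in[\sqrt{AT},A\sqrt T]$ and set
$$
D_k=2^k\sqrt T,\qquad \eta_k=\frac1{160D_k},\qquad M=\max\{k\ge0:D_k\le AT/B\},\qquad\epsilon=A^{-3}.
$$
Then $D_M\le AT/B\le B$, $\ AT/D_M\le2B$, and $M\le\frac12\log_2A\le A-1$.

Each arm moves up through levels $0,\dots,M$ as it accumulates load. At level $k$ it learns at rate $\eta_k$. Its tolls stop at level $M$, where its remaining exploration is cheap enough to charge to $B$.

**The potential.** The algorithm keeps an estimated regret vector $V$. Its coordinate $V(i,j,k)$ records the tolled regret for replacing $i$ by $j$ while $i$ is at level $k$. Define
$$
f_k(z)=\frac1{\eta_k}\log\big(\epsilon+(1-\epsilon)e^{\eta_kz}\big),\qquad F_j(V)=\sum_{i,k}f_k\big(V(i,j,k)\big).
$$
The function $f_k(z)$ is a smoothed maximum of $z$ and a negative constant. Thus $F_j$ measures external regret against $j$, with a limit on the negative regret that any single arm can contribute. This limit lets us handle maps that are nearly constant.

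For $\Lambda\ge0$, let
$$
w(i,j,k)=\epsilon\, e^{\eta_k(V(i,j,k)-\Lambda)},\qquad x(j)=\epsilon\, e^{\eta_M(F_j(V)-A\Lambda)},
$$
$$
\Phi(V,\Lambda)=A\Lambda+\sum_{i,j,k}\frac{w(i,j,k)}{\eta_k}+\sum_j\frac{x(j)}{\eta_M}.
$$

> **Algorithm 1: Approachability with tolls**
>
> Set $V_1=0$. For $t=1,\dots,T$:
>
> 1. Let $k_t(i)$ be the smallest $k<M$ with $\sum_{\tau<t}\kappa_\tau(i)\le D_k^2$, or $M$ if there is none.
> 2. Let $\Lambda_t=\arg\min_{\Lambda\ge0}\Phi(V_t,\Lambda)$, and let $w_t,x_t$ be the weights at $(V_t,\Lambda_t)$. With $k=k_t(i)$, set
> $$W_t(i,j)=w_t(i,j,k)+x_t(j)\,f_k'\big(V_t(i,j,k)\big).$$
> 3. Let $p_t$ be the distribution satisfying
> $$\sum_ip_t(i)W_t(i,j)=p_t(j)\sum_lW_t(j,l)\qquad\text{for all }j. \tag{4}$$
> 4. Set the loads and tolls
> $$\kappa_t(i)=\sum_jW_t(i,j)\Big(1+\frac{p_t(i)}{p_t(j)}\Big),\qquad b_t(i)=\mathbb I\{k_t(i)<M\}\,\frac{\kappa_t(i)}{2D_{k_t(i)}}.$$
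> 5. Pull $a_t\sim p_t$. With $\gamma_t(i)=\eta_M+\eta_{k_t(i)}p_t(i)$, set
> $$y_t(i,j)=\frac{p_t(i)\,\mathbb I\{a_t=j\}\,c_t(j)}{p_t(j)+\gamma_t(i)},$$
> $$\hat v_t(i,j)=\mathbb I\{a_t=i\}c_t(i)-y_t(i,j)+p_t(i)\big(b_t(i)-b_t(j)\big).$$
> 6. Obtain $V_{t+1}$ by adding $\hat v_t(i,j)$ to coordinate $(i,j,k_t(i))$ of $V_t$, for all $i,j\in[A]$.

All entries of $W_t$ are positive, so (4) determines a unique distribution, and it has full support. Each round requires a one-dimensional convex minimization and one linear system of size $A$.

### 6.1 Approachability Analysis

Fix $\delta\in(0,1)$ and put $\iota=\log(A^4/\delta)$. The algorithm does not use $\delta$. Recall that $\Gamma=\sum_t\langle p_t,b_t\rangle$.

**Size of the tolls.** The regret attributable to arm $i$ will be governed by
$$
\sigma(i)=\iota D_{k_T(i)}+\max_j\sum_tp_t(i)b_t(j).
$$

**Lemma 4.** *On every run, and for all $t$ and $j$:*

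1. *$\sum_{i,l}W_t(i,l)\le A$, $\ \sum_i\kappa_t(i)\le2A$, $\ b_t(j)\le1$, and $\Gamma\le A\sqrt T$.*
2. *$\sum_tb_t(j)\le D_M$ and $\sum_tb_t(j)^2\le AM$.*
3. *$\sum_{i\in S}\sigma(i)\le4\iota\, r_B(|S|)$ for every $S\subseteq[A]$.*

**Growth of the potential.** The matrix $W_t$ is the gradient of $\Phi$ in the coordinates being updated. Equation (4) is Blackwell's condition, and it removes the first-order change in $\Phi$. What remains is the exploration overhead, which the tolls cover up to $O(B\iota)$. Define $\Lambda_{T+1}$ from $V_{T+1}$ as in Step 2.

**Lemma 5.** *With probability at least $1-e^{-\iota}$, we have $A\Lambda_{T+1}\le\Gamma+336B\iota$.*

**From estimates to regret.** The estimation errors are
$$
Y(i,j,k)=\sum_{t:\,k_t(i)=k}\big(y_t(i,j)-p_t(i)c_t(j)\big),\qquad \xi(i,j)=\sum_t\big(p_t(i)-\mathbb I\{a_t=i\}\big)c_t(j).
$$

**Lemma 6.** *For fixed $i,j,k$, each of the following holds with probability at least $1-e^{-\iota}$:*
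$$
Y(i,j,k)\le\iota/\eta_k,\qquad F_j(Y)\le\iota/\eta_M,\qquad|\xi(i,j)|\le\sqrt{T\iota}.
$$

In the potential, a single pair $(i,j)$ is charged $\Lambda_{T+1}$, which is $O(\iota\sqrt T)$. External regret is charged $A\Lambda_{T+1}$, and the negative term $-\Gamma$ cancels its large part. This gives the following bounds.

**Lemma 7.** *With probability at least $1-\delta$, for all $j\in[A]$ and all $S\subseteq[A]$,*
$$
\mathrm{Reg}(i,j)\le O(\sigma(i))\ \text{ for every }i,\qquad\quad\sum_{i\notin S}\mathrm{Reg}(i,j)\le O\Big(B\iota+\sum_{i\in S}\sigma(i)\Big).
$$

Appendices D–F prove these lemmas. They combine into our main result.

**Theorem 8.** *Let $T\ge A^2$ and $B\in[\sqrt{AT},A\sqrt T]$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathrm{IReg}_d\le O\Big(r_B(d)\log\frac A\delta\Big)\qquad\text{and}\qquad\mathrm{EReg}_d\le O\Big(\big(B+\sqrt{dAT}\big)\log\frac A\delta\Big)
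$$
*for all $d\in\{0,\dots,A\}$. In particular, $B=\sqrt{AT}$ gives external regret $O(\sqrt{AT}\log(A/\delta))$ and swap regret $O(A\sqrt T\log(A/\delta))$.*

*Proof.* If $\phi$ is the identity outside a set $S$, sum the first bound of Lemma 7 over $i\in S$. If $\phi$ equals $j$ outside $S$, also add the second bound. In both cases, finish with Lemma 4(3). ∎

As a consequence, suppose every player of a finite game runs Algorithm 1 with $B=\sqrt{AT}$ on its own observed losses. With high probability, the empirical distribution of play is both an $\widetilde O(\sqrt{A/T})$-approximate coarse correlated equilibrium and an $\widetilde O(A/\sqrt T)$-approximate correlated equilibrium.

## 7 Conclusion

Under bandit feedback, external and swap regret can be minimized together. The worst-case external and internal regrets lie on a frontier where their product is $\widetilde\Theta(AT)$. Our bounds match only up to logarithmic factors, and they do not cover horizons $T<A^2$. It would also be useful to know which other pairs of benchmarks can be reconciled by tolls, without assuming an oblivious adversary.

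## Appendix A. Related Work

The closest results are the full-information guarantees of Lu et al. (2025) and Hait et al. (2025). Our two families $\mathrm{IReg}_d$ and $\mathrm{EReg}_d$ correspond to the two sparsity measures of Lu et al. For bandit swap regret on its own, see Blum and Mansour (2007), Stoltz (2005) and Ito (2020), and see Jin et al. (2021) for a high-probability bound. Recent work treats combinatorial bandits (Kontogiannis et al., 2026) and linear swap regret through approachability (Anagnostides et al., 2026).

Trade-offs between bandit benchmarks were studied by Lattimore (2015) for individual arms and by Marinov and Zimmert (2021) for nested policy classes. Qian and Wei (2026) and Zhang (2026) study dynamic and switching benchmarks against oblivious adversaries. In those problems the comparator does not depend on the learner's choices. In ours it is a function of them, so each search has an arm to which it can be charged.

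Several of our tools are borrowed.

- Potential-based approachability and stationary distributions come from Blackwell (1956), Hart and Mas-Colell (2000), and Cesa-Bianchi and Lugosi (2003).
- Exponential weights over pairs of arms are due to Stoltz and Lugosi (2005). At $B=A\sqrt T$ our tolls vanish, and that endpoint needs little beyond their method with importance weighting.
- The estimator $y_t$ uses implicit exploration as analyzed by Neu (2015).
- Adding corrections to losses in order to shift a cost onto the comparator appears in Wei and Luo (2018) and Chen et al. (2021). Negative regret terms are also central to Agarwal et al. (2017).
- The randomly pruned tree in Theorem 1 is adapted from the full-information lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). We combine it with the hidden arm of Auer et al. (2002).

## Appendix B. Proofs of Theorem 1 and Corollary 2

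**Construction.** Let
$$
G=A-m\ge A/2\ge32,\qquad n=\lfloor T/m\rfloor\ge\max\{2A,\,T/(2m)\},\qquad\Delta=\tfrac1{32}\sqrt{G/n}\le\tfrac14 .
$$
Identify $m$ arms with the leaves of a complete binary tree of height $L$. The other $G$ arms are decoys.

Independently *prune* each internal node with probability $1/L$. A node is *reached* unless it lies in the right subtree of a pruned node. Each leaf $\ell$ also receives an independent, uniformly random decoy $h_\ell$ as its label.

The reached leaves receive consecutive phases of $n$ rounds, from left to right. During the phase of $\ell$, the losses are as follows.

| Arm | Loss |
|---|---|
| past leaf (left of $\ell$) | $1$ |
| current leaf $\ell$ | $\frac12$ |
| future leaf $i$ (right of $\ell$) | $\frac12+\frac{\Delta}{4L}\cdot$ (height of the lowest common ancestor of $i$ and $\ell$) |
| hidden decoy $h_\ell$ | Bernoulli$(\frac12-\Delta)$ |
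| ordinary decoy | Bernoulli$(\frac12+\Delta)$ |

The Bernoulli draws are independent. After the last phase, all losses equal $1$. Given the pruning and the labels, $c_t$ is independent of $a_t$. We may therefore use mean losses to compute the expected regret of any map that depends only on the pruning and the labels.

Let $N_p,N_c,N_f,N_h,N_o$ be the expected numbers of pulls of the five types during phases, in the order of the table. Their sum is
$$
N=n(2-1/L)^L\ge nm/2 .
$$

**Step 1: the hidden decoy is rarely pulled.** We show that
$$
N_h\le\tfrac14(N_h+N_o). \tag{5}
$$
Consider probability measures $P,Q$ and a variable $X\in[0,n]$. The triangle inequality in $L^2$ gives
$$
\sqrt{\mathbb E_PX}\le\sqrt{\mathbb E_QX}+\Big(n\int(\sqrt{dP}-\sqrt{dQ})^2\Big)^{1/2}.
$$
The integral is at most the Kullback–Leibler divergence in either direction. Hence
$$
\mathbb E_PX\le2\,\mathbb E_QX+2n\min\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}. \tag{6}
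$$

Fix a phase, and condition on the pruning and on all earlier rounds. The label of the phase is still uniform. Let $P_h$ be the law of the interaction in this phase when the label is $h$. Let $P_0$ be the law when all decoys are ordinary. Let $X_h$ count the pulls of decoy $h$ in the phase, and let $X=\sum_hX_h$.

The chain rule gives $\mathrm{KL}(P_0\|P_h)\le16\Delta^2\,\mathbb E_0X_h$, so $2n\,\mathrm{KL}(P_0\|P_h)\le\frac G{32}\mathbb E_0X_h$. Apply (6) to $X_h$ and to $X$, and average over $h$:
$$
\frac1G\sum_h\mathbb E_hX_h\le\Big(\frac2G+\frac1{32}\Big)\mathbb E_0X\le\frac3{32}\mathbb E_0X,\qquad\mathbb E_0X\le\frac2G\sum_h\mathbb E_hX+\frac1{32}\mathbb E_0X .
$$
So the expected number of hidden pulls is at most $6/31$ times the expected number of decoy pulls. Summing over phases proves (5).

**Step 2: a fixed arm.** Let $j^*$ be the last reached leaf. It is never a past leaf, so its loss is at most $\frac12+\frac\Delta4$ in every phase. Therefore
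$$
\mathbb E[\mathrm{EReg}]\ge\Delta\big(N_p+N_o-N_h-N/4\big). \tag{7}
$$

**Step 3: current leaves.** Let $\phi_1$ send each reached leaf $\ell$ to $h_\ell$ and fix all other arms. In expectation, a pull of $\ell$ contributes at least $-\Delta$ before its phase, exactly $\Delta$ during its phase, and at least $0$ afterwards. Thus
$$
\mathbb E[\mathrm{Reg}(\phi_1)]\ge\Delta(N_c-N_f). \tag{8}
$$

**Step 4: future leaves.** For an internal node $v$, let $Z_v$ count the rounds in which the current leaf is in the left subtree of $v$ and the learner pulls a leaf in its right subtree. Then $\sum_v\mathbb EZ_v=N_f$. Pruning $v$ affects no loss until the left subtree of $v$ is finished. So $Z_v$ is independent of whether $v$ is pruned. Also, $Z_v=0$ if $v$ is not reached.

For each reached and pruned node $v$, let $\phi_2$ send all leaves of its right subtree to the last reached leaf of its left subtree. These right subtrees are disjoint. Let $\phi_2$ fix all other arms. For a leaf $i$ that is moved at node $v$:

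- Before the traversal enters the subtree of $v$, the arms $i$ and $\phi_2(i)$ have equal losses.
- While it is in the left subtree of $v$, the loss of $i$ exceeds that of $\phi_2(i)$ by at least $\Delta/(4L)$.
- Afterwards, $i$ has loss $1$.

Consequently,
$$
\mathbb E[\mathrm{Reg}(\phi_2)]\ge\frac\Delta{4L}\sum_v\mathbb E\big[\mathbb I\{v\text{ pruned}\}Z_v\big]=\frac{\Delta N_f}{4L^2}. \tag{9}
$$

**Step 5: combining.** Add (7), (8) and $8L^2$ times (9). Since $N_h\le N/4$ by (5),
$$
\mathbb E\big[\mathrm{EReg}+\mathrm{Reg}(\phi_1)+8L^2\mathrm{Reg}(\phi_2)\big]\ge\Delta\Big(\frac{3N}4-2N_h\Big)\ge\frac{\Delta N}4\ge\frac{m\sqrt{Gn}}{256}\ge\frac{\sqrt{mAT}}{512}.
$$
Both maps move only leaves, so their expected regrets are at most $\mathbb E[\mathrm{IReg}_m]$.

Now modify either map by sending every decoy to $j^*$. This changes its expected regret by at least $\frac34\Delta N_o-\frac54\Delta N_h$, which is nonnegative by (5). The modified map differs from a constant in at most $m$ places. So the two expected regrets are also at most $\mathbb E[\mathrm{EReg}_m]$. Both upper bounds are nonnegative by (9), and $1+8L^2\le9L^2$. This proves Theorem 1. ∎

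**Proof of Corollary 2.** Let $\bar m>A/4$ be the largest power of two that is at most $A/2$.

For part 1, apply Theorem 1 with $m=\bar m$. Both $\mathrm{EReg}$ and $\mathrm{IReg}_{\bar m}$ are at most $\mathrm{IReg}_A$, so $\mathbb E[\mathrm{IReg}_A]=\Omega(A\sqrt T/\log^2A)$. Then use (1).

For part 2, take the largest power of two $m\le\min\{d,A/2\}$, and use $\mathrm{EReg}\le\mathrm{EReg}_m\le\mathrm{EReg}_d$.

For part 3, let $m_0=\max\{d,(1024B)^2/(AT)\}$, so that $r_B(d)=\Theta(d\sqrt{AT/m_0})$. If $m_0>\bar m$, part 1 already gives the claim. Otherwise take the smallest power of two $m\ge m_0$. Then $m\le\bar m$ and $B\le\sqrt{mAT}/1024$. Theorem 1 gives $\mathbb E[\mathrm{IReg}_m]=\Omega(\sqrt{mAT}/\log^2A)$, and (1) finishes the proof. ∎

## Appendix C. Concentration and Elementary Inequalities

Let $X_t$ be determined by the end of round $t$. If $\mathbb E_t[e^{X_t}]\le1$ for all $t$, then Markov's inequality gives
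$$
\Pr\Big[\sum_tX_t>\iota\Big]\le e^{-\iota}. \tag{10}
$$
If instead $0\le X_t\le R$, then $e^{X_t/R}\le1+2X_t/R$. Applying (10) to $(X_t-2\mathbb E_tX_t)/R$ shows that, with probability at least $1-e^{-\iota}$,
$$
\sum_tX_t\le2\sum_t\mathbb E_tX_t+R\iota. \tag{11}
$$
For $0\le s\le s'$ and $P>0$, we have $\frac s{P+s'}\le\frac s{P+s}\le\log(1+s/P)$. Hence
$$
\exp\Big(\frac s{P+s'}\Big)\le1+\frac sP. \tag{12}
$$

The function $f_k$ is convex and increasing, with $f_k(0)=0$. With $u=f_k'(z)\in(0,1)$, we have, for every real $s$,
$$
us\ \le\ f_k(z+s)-f_k(z)=\frac{\log\big(1+u(e^{\eta_ks}-1)\big)}{\eta_k}\ \le\ u\,\frac{e^{\eta_ks}-1}{\eta_k}. \tag{13}
$$
Dropping either summand inside the logarithm that defines $f_k$ gives
$$
f_k(z)\ge z-2\epsilon/\eta_k\qquad\text{and}\qquad f_k(z)\ge-\iota/\eta_k. \tag{14}
$$

## Appendix D. Loads and Tolls (Lemma 4)

**Part 1.** At the minimizer $\Lambda_t$, the derivative $\partial\Phi/\partial\Lambda$ is nonnegative. So for all $t\le T+1$,
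$$
\sum_{i,j,k}w_t(i,j,k)+A\sum_jx_t(j)\le A. \tag{15}
$$
Since $f_k'\le1$, this gives $\sum_{i,j}W_t(i,j)\le A$. Divide (4) by $p_t(j)$ and sum over $j$ to get
$$
\sum_{i,j}W_t(i,j)\frac{p_t(i)}{p_t(j)}=\sum_{j,l}W_t(j,l).
$$
Hence $\sum_i\kappa_t(i)\le2A$. It follows that $b_t(j)\le A/\sqrt T\le1$ and $\Gamma\le A\sqrt T$.

**Part 2.** Fix $j$ and $k<M$. By Step 1 of the algorithm, the total load of $j$ while it is at level $k$ is at most $D_k^2+2A\le2D_k^2$. Its tolls at that level therefore sum to at most $D_k$, and each of them is at most $A/D_k$. Summing over $k<M$ gives both claims.

**Part 3.** By part 2, $\sigma(i)\le2\iota D_M\le2\iota AT/B$ for every $i$.

If $k_T(i)\ge1$, the total load of $i$ exceeds $D_{k_T(i)}^2/4$. Otherwise $D_{k_T(i)}^2=T$. Hence
$$
\sum_iD_{k_T(i)}^2\le AT+4\sum_{t,i}\kappa_t(i)\le9AT.
$$
By Cauchy–Schwarz and part 2,
$$
\sum_i\Big(\max_j\sum_tp_t(i)b_t(j)\Big)^2\le AM\sum_{t,i}p_t(i)^2\le AMT.
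$$
Since $M\le\iota$, we obtain $\|\sigma\|_2\le4\iota\sqrt{AT}$. The claim follows from $\sum_{i\in S}\sigma(i)\le\min\{|S|\,\|\sigma\|_\infty,\sqrt{|S|}\,\|\sigma\|_2\}$. ∎

## Appendix E. Potential Analysis (Lemma 5)

Fix a round $t$. We drop the index $t$ and write arms as subscripts. Let $\eta_{(i)}=\eta_{k_t(i)}$ and $u_{ij}=f'_{k_t(i)}(V_t(i,j,k_t(i)))$. Define
$$
\chi_i=\mathbb I\{a_t=i\}+p_i,\qquad z_{ij}=\frac{p_i\,\mathbb I\{a_t=j\}}{p_j},\qquad\zeta_{ij}=z_{ij}\,\frac{\gamma_i}{p_j+\gamma_i}.
$$
Then $\sum_i\chi_i=2$ and $0\le y_{ij}\le z_{ij}$. Since tolls lie in $[0,1]$, we also have $\hat v_{ij}\le\chi_i$ and $|\hat v_{ij}|\le\chi_i+y_{ij}$.

**Expanding the potential.** We use $e^s\le1+s+s^2$ for $s\le1$. Let $H_j=F_j(V_{t+1})-F_j(V_t)$. By (13), the contribution of arm $i$ to $H_j$ is at most $u_{ij}(\hat v_{ij}+\eta_{(i)}\hat v_{ij}^2)$. This contribution has the sign of $\hat v_{ij}$, and its absolute value is at most $2u_{ij}|\hat v_{ij}|$. In particular $H_j\le4$, so $\eta_MH_j\le1$. Expanding each exponential in $\Phi$ gives
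$$
\Phi(V_{t+1},\Lambda_t)-\Phi(V_t,\Lambda_t)\le\underbrace{\sum_{i,j}W_{ij}\hat v_{ij}}_{\textbf{term}_1}+\underbrace{\sum_{i,j}W_{ij}\eta_{(i)}\hat v_{ij}^2}_{\textbf{term}_2}+\underbrace{4\eta_M\sum_jx_j\Big(\sum_iu_{ij}|\hat v_{ij}|\Big)^2}_{\textbf{term}_3}.
$$

**Bounding term₁.** Let $\tilde c_i=\mathbb I\{a_t=i\}c_i/p_i+b_i$. Then $\hat v_{ij}=p_i(\tilde c_i-\tilde c_j)+c_j\zeta_{ij}$. By (4), $\sum_{i,j}W_{ij}p_i(\tilde c_i-\tilde c_j)=0$. Hence
$$
\textbf{term}_1\le\sum_{i,j}W_{ij}\zeta_{ij}.
$$

**Bounding term₂.** We have $\chi_i^2\le2\chi_i$ and $\eta_{(i)}y_{ij}^2\le z_{ij}\,\eta_{(i)}p_i/(p_j+\gamma_i)\le\zeta_{ij}$. Hence
$$
\textbf{term}_2\le\sum_{i,j}W_{ij}\big(4\eta_{(i)}\chi_i+2\zeta_{ij}\big).
$$

**Bounding term₃.** We have $\sum_lu_{lj}\chi_l\le2$. Moreover, for every $i$,
$$
\eta_M\sum_lu_{lj}y_{lj}\le\frac{\eta_M}{p_j+\eta_M}\le\frac{\gamma_i}{p_j+\gamma_i}.
$$
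Using also $x_ju_{ij}\le W_{ij}$ and $\eta_M\le\eta_{(i)}$,
$$
\textbf{term}_3\le8\eta_M\sum_jx_j\Big[\Big(\sum_iu_{ij}\chi_i\Big)^2+\Big(\sum_iu_{ij}y_{ij}\Big)^2\Big]\le\sum_{i,j}W_{ij}\big(16\eta_{(i)}\chi_i+8\zeta_{ij}\big).
$$

**Summing over rounds.** Since $\Lambda_{t+1}$ minimizes $\Phi(V_{t+1},\cdot)$,
$$
\Phi(V_{t+1},\Lambda_{t+1})-\Phi(V_t,\Lambda_t)\le Q_t:=\sum_{i,j}W_{ij}\big(20\eta_{(i)}\chi_i+11\zeta_{ij}\big).
$$
By (4), $\sum_{i,j}W_{ij}z_{ij}=\sum_lW_t(a_t,l)\le A$. Since also $20\eta_{(i)}\chi_i\le1$, we have $0\le Q_t\le12A$.

Next, $\mathbb E_t[\eta_{(i)}\chi_i]=2\eta_{(i)}p_i\le2\gamma_i$ and $\mathbb E_t[\zeta_{ij}]\le\gamma_ip_i/p_j$. Hence $\mathbb E_tQ_t\le40\sum_i\gamma_i\kappa_i$.

If $k_t(i)<M$, then $80\eta_{(i)}p_i\kappa_i=p_ib_i$. If $k_t(i)=M$, then $80\eta_{(i)}p_i\kappa_i\le80\eta_M\kappa_i$. Therefore
$$
2\,\mathbb E_tQ_t\le\langle p_t,b_t\rangle+160\eta_M\sum_i\kappa_i\le\langle p_t,b_t\rangle+\frac{2A}{D_M}.
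$$
By (11), with probability at least $1-e^{-\iota}$,
$$
\sum_tQ_t\le\Gamma+4B+12A\iota .
$$
Finally, $\Phi(V_1,\Lambda_1)\le\Phi(0,0)\le(A^3+A)\epsilon/\eta_M\le320B$. Since $A\Lambda_{T+1}\le\Phi(V_{T+1},\Lambda_{T+1})$ and $A\le B$, the lemma follows. ∎

## Appendix F. Relating Regrets to $\hat v_t$ (Lemmas 6 and 7)

**Proof of Lemma 6.** We keep the notation of Appendix E. Apply (12) with $P=p_j+\eta_M$ and $s'=\eta_{(i)}p_i$ to get
$$
e^{\eta_{(i)}y_{ij}}\le1+\eta_{(i)}\frac{p_i\,\mathbb I\{a_t=j\}\,c_j}{p_j+\eta_M}. \tag{16}
$$
Thus $\mathbb E_t\exp(\eta_{(i)}(y_{ij}-p_ic_j))\le1$. The level $k_t(i)$ is determined before round $t$, so (10) gives the first claim.

For the second claim, fix $j$. Let $Y_t$ be the part of $Y$ accumulated before round $t$, and put
$$
s_i=Y_t(i,j,k_t(i))-p_ic_j,\qquad\bar u_i=f'_{k_t(i)}(s_i),\qquad\alpha=c_j\sum_i\bar u_ip_i\in[0,1].
$$
These quantities do not depend on $a_t$. Round $t$ moves coordinate $(i,j,k_t(i))$ from $s_i+p_ic_j$ to $s_i+y_{ij}$. Apply the upper bound in (13) at $s_i$ with increment $y_{ij}$, and the lower bound with increment $p_ic_j$. Together with (16), this gives
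$$
F_j(Y_{t+1})-F_j(Y_t)\le\sum_i\bar u_i\Big(\frac{e^{\eta_{(i)}y_{ij}}-1}{\eta_{(i)}}-p_ic_j\Big)\le\frac{\alpha\,\mathbb I\{a_t=j\}}{p_j+\eta_M}-\alpha .
$$
By (12) with $P=p_j$ and $s'=\eta_M$,
$$
\mathbb E_t\exp\big(\eta_M(F_j(Y_{t+1})-F_j(Y_t))\big)\le(1+\eta_M\alpha)e^{-\eta_M\alpha}\le1.
$$
Since $F_j(0)=0$, (10) gives the second claim.

The summands of $\xi(i,j)$ are martingale differences, each with a conditional range of length at most $1$. The Azuma–Hoeffding inequality gives $\Pr[|\xi(i,j)|>\sqrt{T\iota}]\le2e^{-2\iota}\le e^{-\iota}$. ∎

**Proof of Lemma 7.** Lemmas 5 and 6 involve at most $1+A^3+A+A^2\le A^4$ events. All of them hold with probability at least $1-\delta$, and we assume that they do. Write $V=V_{T+1}$ and $\Lambda=\Lambda_{T+1}$. The definition of $\hat v_t$ gives the identity
$$
\mathrm{Reg}(i,j)=\sum_{k\le k_T(i)}\big(V(i,j,k)+Y(i,j,k)\big)+\xi(i,j)+\sum_tp_t(i)\big(b_t(j)-b_t(i)\big). \tag{17}
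$$
The coordinates of $V$ and $Y$ with $k>k_T(i)$ are zero. By (15), $w_{T+1}(i,j,k)\le A$ and $x_{T+1}(j)\le1$. Taking logarithms,
$$
V(i,j,k)\le\Lambda+\iota/\eta_k,\qquad F_j(V)\le A\Lambda+\iota/\eta_M. \tag{18}
$$

*The first bound.* Both $\Gamma$ and $B$ are at most $A\sqrt T$, so Lemma 5 gives $\Lambda\le337\iota\sqrt T$. By (18) and Lemma 6, $V(i,j,k)+Y(i,j,k)\le657\iota D_k$. Summing this geometric series in (17) gives
$$
\mathrm{Reg}(i,j)\le1315\,\iota D_{k_T(i)}+\sum_tp_t(i)b_t(j)\le1315\,\sigma(i).
$$

*The second bound.* Let $Z$ be either $V$ or $Y$. Use the first inequality of (14) for $i\notin S$. Use the second for $i\in S$ and $k\le k_T(i)$. Since $2\epsilon A(M+1)\le1$,
$$
\sum_{i\notin S}\sum_kZ(i,j,k)\le F_j(Z)+\frac1{\eta_M}+320\,\iota\sum_{i\in S}D_{k_T(i)}.
$$
Add this inequality for $V$ and for $Y$. Then apply (18), Lemmas 5 and 6, and $1/\eta_M\le160B$:
$$
\sum_{i\notin S}\sum_k\big(V(i,j,k)+Y(i,j,k)\big)\le\Gamma+976B\iota+640\sum_{i\in S}\sigma(i). \tag{19}
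$$
Next, $\sum_i\xi(i,j)=0$, so
$$
\sum_{i\notin S}\xi(i,j)=-\sum_{i\in S}\xi(i,j)\le\sum_{i\in S}\sigma(i). \tag{20}
$$
Finally, by Lemma 4(2),
$$
\sum_{i\notin S}\sum_tp_t(i)\big(b_t(j)-b_t(i)\big)\le\sum_tb_t(j)-\Gamma+\sum_{i\in S}\sum_tp_t(i)b_t(i)\le B-\Gamma+\sum_{i\in S}\sigma(i). \tag{21}
$$
Sum (17) over $i\notin S$ and insert (19)–(21). The exploration overhead $\Gamma$ in (19) cancels against the negative term $-\Gamma$ in (21), leaving
$$
\sum_{i\notin S}\mathrm{Reg}(i,j)\le977B\iota+642\sum_{i\in S}\sigma(i).\qquad∎
$$
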